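# Model-Free Angular Velocity Estimation and Linear-Time De-tumbling of an Unknown Conducting Target by Electromagnetic Probing at Standoff

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the reaction force and torque on a chaser's own coil suffice to measure and to remove the rotation of an unknown target, with no target model and no recorded ground truth. The target is any rigid nonmagnetic conductor with Lipschitz boundary, governed by the full eddy current equations. The chaser carries a rapidly switched three-axis dipole and holds a known relative position. A reciprocity identity turns one short probing window into three linear equations for the angular velocity, with measured coefficients. Their conditioning can be checked from the data at any distance. It is guaranteed beyond a standoff distance that depends only on the target. There, for every motion with bounded angular velocity and acceleration, noise of size $\delta$ causes an ultimate error $O(\delta^{2/5}\log^{3/2}(1/\delta))$. In the uniform-field model, no probing strategy and no estimator can improve the exponent $2/5$ in the worst case. Given coarse bounds on the target and its speed, sufficient standoff, small noise and no external torque, a feedback built on the estimator reduces the speed to $\varepsilon$ in a time linear in the initial speed. This time is optimal up to a constant factor and an additive $O(1+\log(1/\varepsilon))$.

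**Note to Practitioners.** The method replaces camera-labelled training data by a self-calibration. The chaser reverses its coil current rapidly, spins the coil axis electronically at known rates, and records the torque jumps. Comparing the effect of the known spins with the effect of the target's spin cancels the unknown shape and conductivity. The results are theoretical and assume ideal switching and station keeping. Higher accuracy requires faster switching and a better sensor. No experiment is reported.

## I. Introduction

Eddy current de-tumbling slows a noncooperative spacecraft without touching it [2], [3]. Its controllers need the target's angular velocity, which is hard to obtain optically from a fast, nearby object. Liu *et al.* [1] proposed to infer it from the electromagnetic torque on the chaser. Their data-driven moving horizon estimator applies Willems' fundamental lemma [4] to a local linearization of the unknown dynamics.

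That work leaves two questions open. The estimator needs a history of true angular velocities [1, Remark 2], and its guarantees concern only the local linear model. Behind both lies the question that matters for the mission. Can a chaser that knows essentially nothing about a conductor measure its rotation, and stop it, from the reaction on its own coil? If so, how accurately and how quickly?

Recent data-driven estimators do not settle this question. They allow noisy offline data [5], quantify sample complexity [6], or treat nonlinear dynamics [7], but they all use offline state information. Observers based on measured directions [8] need a sensor on the rotating body. Rotating dipoles can manipulate conducting spheres through fitted force and torque models [9], and they have de-tumbled test objects in finite time [10]. Those works give no guarantee for an arbitrary freely tumbling conductor.

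The closest ideas come from other fields. Flowmeters measure a scalar velocity independently of conductivity, by letting a magnet rotate freely [11] or by tracking an imprinted eddy current [12], in a designed geometry. Sensorless motor drives inject a fast signal and track the rotor's magnetic saliency [13]. Here the geometry is unknown, the rotation has three degrees of freedom, and the target may have no saliency at all.

This paper answers the question for a chaser that may modulate its field. Some modulation is necessary if all motions are to be covered, because a ball spinning about a constant uniform field gives the same signal at every spin rate. The contributions are the following.

1. **Estimation without a model or ground truth (Theorem 1).** One explicit probe and one three-variable least-squares problem estimate the angular velocity of any nonmagnetic Lipschitz conductor. The motion only needs bounded angular velocity and acceleration. The skin effect and the nonuniformity of the dipole field are retained. The required rank condition is proved beyond a finite standoff distance and can be checked from the data at shorter range.
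2. **The sharp noise exponent (Theorems 1 and 2).** Beyond that distance, the ultimate error is of order $\delta^{2/5}$ up to a logarithm. In the uniform-field model this exponent is optimal, even for a known ball and adaptive probing.
3. **De-tumbling in linear time (Theorem 3).** Under the standoff, noise, disturbance and prior-bound conditions stated in the abstract, the time needed is linear in the initial speed, plus a logarithmic terminal phase. No controller with the same field limit can improve on linear growth. By contrast, the braking torque of a constant field on a fast ball decays like the inverse square root of the speed [14].

Section II sets up the model and a skin effect estimate. Section III gives the estimator, its stability and the lower bound. Section IV closes the loop. The Appendix proves the skin effect estimate.

*Notation:* $e_1,e_2,e_3$ is the standard basis, $a^\times b=a\times b$, and $\sigma_{\min}$ is the smallest singular value. The inner product of $\ell^2$ is $\langle\cdot,\cdot\rangle$, and $F^*$ is the adjoint of $F$. Causal convolution is written $g*b$, and $\log_+=\max(\log,0)$. All quantities are nondimensional, and the vacuum permeability is one.

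## II. Problem Setup and Preliminaries

### A. Eddy current dynamics of an unknown target

**Assumption 1.** The target is rigid and nonmagnetic, with inertia tensor $J\succ0$. In a body frame centered at its center of mass, the conducting part is a nonempty bounded open set $D$ whose boundary is locally a Lipschitz graph. The conductivity $\sigma$ is measurable and lies between two positive constants on $D$. The vector $r$ from the chaser's dipole to the center of mass is known and constant in inertial axes, and $|r|>\sup_D|x|$.

The set $D$ may have holes, cavities and several components. None of $D$, $\sigma$ and $J$ is known.

Let $\mathbb V$ be the space of divergence-free fields in $L^2(\mathbb R^3)^3$ that vanish outside $D$. The inductance form
$$\mathcal L(j,j')=\iint\frac{j(x)\cdot j'(x')}{4\pi|x-x'|}\,dx\,dx'$$
is compact and positive definite on $\mathbb V$. For an applied vector potential $A$ in the body frame, the eddy current equations are
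$$\frac{d}{dt}\Big[\mathcal L(j,j')+\int_D A\cdot j'\Big]+\int_D\frac{j\cdot j'}{\sigma}=0,\qquad j'\in\mathbb V. \tag{1}$$
The spectral theorem gives a basis $(j_k)$ with $\mathcal L(j_k,j_l)=\delta_{kl}$ and $\int_D j_k\cdot j_l/\sigma=\lambda_k\delta_{kl}$, where $0<\lambda_1\le\lambda_2\le\cdots$. Such modal descriptions are standard [15]. Put $\Lambda=\operatorname{diag}(\lambda_k)$ and $f(A)=(\int_DA\cdot j_k)_k$.

The chaser's dipole moment is $2\pi|r|^3u(t)$, where the input $u(t)\in\mathbb R^3$ is bounded and piecewise continuous. At the inertial position $X$ relative to the center of mass, its potential is
$$\mathcal A_u(X)=\frac{|r|^3}{2}\,\frac{u\times(X+r)}{|X+r|^3}. \tag{2}$$
The field at $X=0$ is $\Gamma u$, where $\Gamma=\frac12(3rr^\top/|r|^2-I)$. For an attitude $R\in SO(3)$, define
$$F(R)u=f\big(R^\top\mathcal A_u(R\,\cdot)\big),\qquad F_l(R)=\frac{d}{d\theta}F(e^{\theta e_l^\times}R)\Big|_{\theta=0}.$$

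Write $j=\sum z_kj_k$ and $y=z+Fu$. Let $\Omega$ and $\omega=R^\top\Omega$ be the angular velocity in inertial and body axes. With an external disturbance torque $d$, the dynamics are
$$\dot y=\Lambda(Fu-y),\qquad \dot R=\Omega^\times R,\qquad J\dot\omega+\omega\times J\omega=R^\top(\tau_t+d), \tag{3}$$
with $y(0)\in\ell^2$. By virtual work, the torques on the target and on the chaser are
$$e_l\cdot\tau_t=\langle y-Fu,\,F_lu\rangle,\qquad e_l\cdot\tau_c=\langle y-Fu,\,F(e_l\times u)\rangle. \tag{4}$$

A six-axis sensor under the coil gives $\tau_c$ and the force $f_c$ on the chaser. Conservation of momentum and angular momentum gives $\tau_t=-\tau_c+r\times f_c$. We therefore regard both torques as measured, each with a measurable error of norm at most $\delta$. At a switching time, both one-sided values are measured.

Put $\rho=1/|r|$. We also allow the *uniform-field model*, denoted by $\rho=0$, in which (2) is replaced by $\frac12(\Gamma u)\times X$. Define
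$$Eb=f(\tfrac12b\times x),\qquad g(t)=E^*e^{-t\Lambda}E,\qquad M=\int_0^\infty g(t)\,dt .$$
For $\rho=0$ we have $F=ER^\top\Gamma$. If also $y(0)=0$, the body-frame field $b=R^\top\Gamma u$ induces the moment $m=E^*z$, and
$$m=-\frac{d}{dt}(g*b)=-g(0)b-\dot g*b,\qquad R^\top\tau_t=m\times b,\qquad \tau_c=u\times\Gamma Rm. \tag{5}$$
The magnetic tensor model used in [1], [2] is the further low-frequency approximation $m\approx-M\dot b$.

### B. Skin effect lemma

For a sequence $f$ and $s\ge0$, define
$$[f]_s^2=\sum_k\frac{\lambda_k}{s+\lambda_k}f_k^2,\qquad \|f\|_*=\sup_{s\ge0}(1+s)^{1/4}[f]_s,\qquad \|y\|_\circ=\sup_{\|f\|_*\le1}|\langle f,y\rangle|.$$
Then $\|\cdot\|_\circ\le\|\cdot\|_{\ell^2}\le\|\cdot\|_*$. A function of $\Lambda$ bounded by one is a contraction in each of these norms.

The square-root law for the early response of a conductor is known from boundary layer analysis [16]. We need it as a two-sided inequality for nonsmooth bodies.

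**Lemma 1.** Under Assumption 1 there is $K\ge1$ such that, for all $A\in C_c^\infty(\mathbb R^3)^3$, $b\in\mathbb R^3$ and $s\ge0$,
$$\|f(A)\|_*\le K\|A\|_{H^2},\qquad [Eb]_s^2\ge K^{-1}(1+s)^{-1/2}|b|^2. \tag{6}$$

The proof is in the Appendix.

**Definition 1.** The class $\mathcal C_K$ consists of the targets that satisfy (6), $D\subset\{|x|<K\}$, $\lambda_1\ge1/K$ and $K^{-1}I\preceq J\preceq KI$.

By Lemma 1, every target belongs to some $\mathcal C_K$. From now on the target is in $\mathcal C_K$, and $\gamma=1/(2K)$. Positive constants $c,C$ and those in $O(\cdot)$ depend on $K$. If $|r|<2K+2$, they also depend on the clearance $|r|-\sup_D|x|$.

We record three consequences of Lemma 1.

*Kernel bounds.* Let $\|f\|_*,\|f'\|_*\le1$. By the Cauchy–Schwarz inequality,
$$|\langle f,\varphi(t\Lambda)f'\rangle|\le Ct^{1/2}\quad\text{whenever}\quad|\varphi(x)|\le \frac{Cx}{1+x}. \tag{7}$$
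Taking a factor $e^{-\gamma t}$ out of $e^{-t\Lambda}$ gives
$$|\langle f,\Lambda^ie^{-t\Lambda}f'\rangle|\le Ct^{1/2-i}e^{-\gamma t},\qquad i=1,2. \tag{8}$$

*Modes at every scale.* There is $\Theta=\Theta(K)>1$ such that
$$\sum_{s/\Theta\le\lambda_k\le\Theta s}(Eb)_k^2\ge cs^{-1/2}|b|^2,\qquad s\ge1. \tag{9}$$
Indeed, outside this band
$$\frac{\lambda}{s+\lambda}\le\frac{2\lambda}{\Theta s+\lambda}+\frac2\Theta\,\frac{\lambda}{s/\Theta+\lambda}.$$
The modes outside the band therefore contribute at most $4(\Theta s)^{-1/2}\|Eb\|_*^2$ to $[Eb]_s^2$. For large $\Theta$, this is less than half of the lower bound in (6).

*Dependence on the attitude.* The potential (2) is smooth on the ball swept by $D$. After a cutoff, (6) shows that $F(R)$ has three bounded derivatives in $\|\cdot\|_*$. In the Taylor expansion of (2) at $X=0$, the constant term and the symmetric linear term are gradients, on which $f$ vanishes. The antisymmetric linear term is $\frac12(\Gamma u)\times X$, and all derivatives of order at least two are $O(\rho)$. Hence, for $\rho\le1/(2K+2)$,
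$$F=ER^\top\Gamma+O(\rho),\qquad F_l=-ER^\top e_l^\times\Gamma+O(\rho)\qquad\text{in }\|\cdot\|_*. \tag{10}$$

Solutions of (3) are understood through
$$y(t)=e^{-t\Lambda}y(0)+\int_0^t\Lambda e^{-(t-s)\Lambda}F(R(s))u(s)\,ds. \tag{11}$$
By (8), the torques are bounded Volterra expressions with an integrable kernel, and they are Lipschitz in $R(\cdot)$. Picard iteration gives a unique global solution, and $y$ is continuous in $\|\cdot\|_\circ$.

## III. Data-Driven Estimation and Robust Stability

### A. Estimation algorithm

This section uses only the following information about the motion. Its constants may also depend on $\bar\omega$, but never on $h$ or $\delta$.

**Assumption 2.** $\Omega$ is Lipschitz, with $|\Omega|\le\bar\omega$ and $|\dot\Omega|\le\bar\omega$.

Choose a slot length $h\in(0,1/2)$ small enough that $\Delta\le1$, where
$$n=2\lceil\log_2(1/h)\rceil,\qquad \Delta=24(n+2)h.$$
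Let $S(s)=(-1)^{\lceil s\rceil}$. A *burst* with center $t_c$ and smooth unit direction $v(t)$ is the input
$$u(t)=S\big((t-t_c)/h\big)\,v(t),\qquad |t-t_c|\le(n/2+1)h.$$
From a burst we keep only a binomial average of the torque jumps:
$$\mathcal D\tau=\frac12\sum_{|i|\le n/2}\alpha_i\big[\tau((t_c+ih)^-)-\tau((t_c+ih)^+)\big],\qquad \alpha_i=2^{-n}\binom{n}{n/2+i}. \tag{12}$$

**Algorithm 1 (estimation on a window $[t_0,t_0+\Delta]$ with midpoint $t_*$).**

1. *Probing.* Put $w_0=0$ and $w_p=e_p$ for $p=1,2,3$. Apply twelve consecutive bursts with the directions
$$v_{pq}(t)=\exp\big((t-t_*)w_p^\times\big)e_q,\qquad p=0,\dots,3,\quad q=1,2,3.$$
Then apply twelve bursts with the same directions in reverse order.
2. *Data reduction.* For each $p$, let $\bar\tau_t^{\,p}$ and $\bar\tau_c^{\,p}$ be half the sums of the measured $\mathcal D\tau_t$ and $\mathcal D\tau_c$ over the six bursts with index $p$. Let $\hat N$ have the columns $\bar\tau_t^{\,p}-\bar\tau_t^{\,0}$, $p=1,2,3$.
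3. *State estimation.* Return
$$\hat\Omega\in\arg\min_{|x|\le\bar\omega}\big|\hat N^\top x-\bar\tau_c^{\,0}\big|. \tag{13}$$

The algorithm uses no property of the target, not even $K$. For a probe of amplitude $\bar u$, one divides the measured torques by $\bar u^2$.

### B. Robust stability

Put $P_h=P(h\Lambda)$ and $Q_h=Q(h\Lambda)$, where
$$P(x)=\int_0^\infty xe^{-xs}(-1)^{\lfloor s\rfloor}ds=\tanh\frac x2,$$
$$Q(x)=\int_0^\infty xse^{-xs}(-1)^{\lfloor s\rfloor}ds=\frac{\sinh x-x}{x(1+\cosh x)}.$$
Both functions are positive for $x>0$ and satisfy the hypothesis of (7). The error level of a window is
$$\mathcal E=\Delta^{5/2}+\Delta^2\|y(t_0)\|_\circ .$$

The first step shows that (12) suppresses the transients of all the unknown modes at once.

**Lemma 2.** Let Assumptions 1 and 2 hold, and consider a burst of the window. Put $\phi=Fv$. Put $\psi=F_lv$ if $\tau=e_l\cdot\tau_t$, and $\psi=F(e_l\times v)$ if $\tau=e_l\cdot\tau_c$. Without noise,
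$$\mathcal D\tau=\langle\psi,\,P_h\phi-hQ_h\dot\phi\rangle\big|_{t=t_c}+O(\mathcal E). \tag{14}$$

*Proof.* By (4), $\tau=S\langle\psi,y\rangle-\langle\psi,\phi\rangle$. Only $S$ jumps, so
$$\mathcal D\tau=\sum_i(-1)^i\alpha_i\,\langle\psi,y\rangle(t_c+ih). \tag{15}$$

The curves $\phi$ and $\psi$ have bounded Lipschitz derivatives in $\|\cdot\|_*$. Write $\phi_0,\psi_0$ for their values at $t_c$, and $\phi_1,\psi_1$ for their derivatives there. Replacing $\phi$ during the burst by its tangent $\phi_0+(t-t_c)\phi_1$ changes the forcing by $O(\Delta^2)$. By (8), it changes $y$ by $O(\Delta^{5/2})$ in $\|\cdot\|_\circ$.

For the tangent forcing, a particular solution at time $t_c+sh$ is
$$y^{\mathrm p}(s)=\int_0^\infty h\Lambda e^{-s'h\Lambda}S(s-s')\big(\phi_0+h(s-s')\phi_1\big)\,ds'.$$
At the integers $|i|\le n/2+1$,
$$y^{\mathrm p}(i)=(-1)^i\big[P_h\phi_0+h(iP_h-Q_h)\phi_1\big],$$
and (7) gives $\|y^{\mathrm p}(i)\|_\circ\le Ch^{1/2}$. By (8), $\|y\|_\circ\le\|y(t_0)\|_\circ+C\Delta^{1/2}$ throughout the window. Therefore
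$$y(t_c+ih)=y^{\mathrm p}(i)+e^{-(i+n/2+1)h\Lambda}\tilde y+O(\Delta^{5/2}),\qquad \|\tilde y\|_\circ\le\|y(t_0)\|_\circ+C\Delta^{1/2}.$$

Now replace $\psi$ in (15) by its tangent, at a cost $O(\mathcal E)$. The weights $\alpha_i$ have sum $1$, mean $0$ and variance $n/4$. Thus $y^{\mathrm p}$ contributes
$$\langle\psi_0,P_h\phi_0-hQ_h\phi_1\rangle+\tfrac14nh^2\langle\psi_1,P_h\phi_1\rangle,$$
and the last term is $O(\Delta^{5/2})$.

For the transient, use the identity
$$\sum_i(-1)^i\alpha_i\zeta^{i+n/2}=\pm2^{-n}(1-\zeta)^n.$$
For $0\le\zeta\le1$, its modulus is at most $2^{-n}\le h^2$. Applying $h(\zeta\partial_\zeta-n/2)$ shows that the same sum with an extra factor $ih$ has modulus at most $2nh2^{-n}\le h^2$. Taking $\zeta=e^{-h\lambda_k}$, the transient contributes $O(h^2\|\tilde y\|_\circ)=O(\mathcal E)$. $\square$

The next identity takes the place of labelled historical data. It is a reciprocity relation of Onsager type [17]. The matrix that maps the probe's spin to the torque on the target is the transpose of the matrix that maps the target's spin to the torque on the chaser.

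**Proposition 1 (reciprocity).** Let Assumptions 1 and 2 hold. Define $N\in\mathbb R^{3\times3}$ by $N_{lp}=-h\operatorname{tr}(F_l^*Q_hFe_p^\times)$, evaluated at $t_*$. Then
$$\hat N=N+O(\mathcal E+\delta),\qquad \bar\tau_c^{\,0}=N^\top\Omega(t_*)+O(\mathcal E+\delta). \tag{16}$$

*Proof.* Noise changes each average (12) by at most $\delta$. By (7), $\langle\psi,P_h\phi\rangle$ has second derivative $O(h^{1/2})$, and $h\langle\psi,Q_h\dot\phi\rangle$ has first derivative $O(h^{3/2})$. The two bursts with direction $v_{pq}$ have centers symmetric about $t_*$. Their average in (14) may therefore be evaluated at $t_*$, with error $O(\Delta^{5/2})$.

At $t_*$ we have $\phi=Fe_q$ and $\dot\phi=(\dot F+Fw_p^\times)e_q$, where $\dot F=\sum_l\Omega_lF_l$. Summing over $q$ gives
$$e_l\cdot\bar\tau_t^{\,p}=\operatorname{tr}\big[F_l^*(P_hF-hQ_h\dot F-hQ_hFw_p^\times)\big]+O(\mathcal E+\delta),$$
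$$e_p\cdot\bar\tau_c^{\,0}=\operatorname{tr}\big[(Fe_p^\times)^*(P_hF-hQ_h\dot F)\big]+O(\mathcal E+\delta).$$

Subtracting the case $p=0$ in the first line gives the formula for $\hat N$. In the second line, the term with $P_h$ vanishes, because $F^*P_hF$ is symmetric and $e_p^\times$ is skew. Since $Q_h$ is self-adjoint, the remaining term is $\sum_l\Omega_lN_{lp}$. $\square$

**Proposition 2 (rank condition).** There are $\rho_0,c>0$, depending only on $K$, such that $\sigma_{\min}(N)\ge ch^{3/2}$ for every target in $\mathcal C_K$, every attitude, every $h\le1$ and every $\rho\in[0,\rho_0]$.

*Proof.* Put $\mathsf Q=RE^*Q_hER^\top$. The function $Q$ has a positive minimum on $[1/\Theta,\Theta]$. Hence (9), with $s=1/h$, gives $\mathsf Q\succeq ch^{1/2}I$.

Insert (10) in the definition of $N$ and bound the remainder by (7). The identities
$$\Gamma a^\times\Gamma=\tfrac14(\Gamma^{-1}a)^\times,\qquad \operatorname{tr}(a^\times\mathsf Q\,b^\times)=a^\top\big(\mathsf Q-(\operatorname{tr}\mathsf Q)I\big)b$$
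then yield
$$N=\tfrac h4\big((\operatorname{tr}\mathsf Q)I-\mathsf Q\big)\Gamma^{-1}+O(\rho h^{3/2}). \tag{17}$$
Each eigenvalue of $(\operatorname{tr}\mathsf Q)I-\mathsf Q$ is a sum of two eigenvalues of $\mathsf Q$. The claim follows for small $\rho_0\le1/(2K+2)$. $\square$

The threshold $\rho_0$ does not depend on $h$. A fixed finite distance therefore permits arbitrary accuracy.

**Theorem 1 (robust stability).** Let Assumptions 1 and 2 hold.

(a) At any distance, $\sigma_{\min}(\hat N)\,|\hat\Omega-\Omega(t_*)|\le C(\mathcal E+\delta)$.

(b) If $\rho\le\rho_0$, then
$$|\hat\Omega-\Omega(t_*)|\le C\big(n^2h^{1/2}\|y(t_0)\|_\circ+n^{5/2}h+h^{-3/2}\delta\big). \tag{18}$$

(c) Let $\rho\le\rho_0$, run windows consecutively from time $0$, and let $\hat\Omega(t)$ be the latest estimate. For all $t\ge\Delta$,
$$|\hat\Omega(t)-\Omega(t)|\le C\big(n^2h^{1/2}e^{-\gamma t}\|y(0)\|_{\ell^2}+n^{5/2}h+h^{-3/2}\delta\big). \tag{19}$$
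Here $\delta$ only needs to bound the noise in the latest completed window. For small $\delta$, the choice $h=\delta^{2/5}/\log(1/\delta)$ makes the last two terms $O(\delta^{2/5}\log^{3/2}(1/\delta))$.

*Proof.* The vector $\Omega(t_*)$ is feasible in (13), and by (16) its residual is $O(\mathcal E+\delta)$. The residual of $\hat\Omega$ is no larger. Hence $|\hat N^\top(\hat\Omega-\Omega(t_*))|\le C(\mathcal E+\delta)$, which proves (a).

Since $|\hat\Omega-\Omega(t_*)|\le2\bar\omega$, the same bound holds with $N$ in place of $\hat N$. Proposition 2 and $\Delta\le Cnh$ give (b).

For (c), split $[0,t_0]$ into consecutive pairs of slots. Each pair lies in one burst. On it, $Fu$ equals a Lipschitz curve on one slot and the negative of that curve on the other. By (8), a pair ending at $t_0-s$ with $s\ge2h$ contributes at most
$$Ch^2(s^{-3/2}+s^{-1/2})e^{-\gamma s}$$
to (11), in the norm $\|\cdot\|_\circ$. The last pair contributes $O(h^{1/2})$. Summing over $s=2h,4h,\dots$ gives
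$$\|y(t_0)\|_\circ\le e^{-\gamma t_0}\|y(0)\|_{\ell^2}+Ch^{1/2}.$$
Insert this in (18). Holding the estimate for one more window adds at most $2\bar\omega\Delta$. $\square$

**Remark 1.** For $\rho=0$, estimation does not need the force measurement. Put $\tilde{\mathsf Q}=\Gamma\mathsf Q\Gamma$. The calculation in Proposition 1 also gives
$$\bar\tau_c^{\,p}-\bar\tau_c^{\,0}=h\big(\tilde{\mathsf Q}-(\operatorname{tr}\tilde{\mathsf Q})I\big)e_p+O(\mathcal E+\delta).$$
By (17), this determines $N$ linearly to the same accuracy. In that model the chaser torque, which is the output used in [1], is enough.

### C. Optimality of the noise exponent

The lower bound uses two indistinguishable signals, as in the theory of noisy differentiation [18]. Its exponent comes from the limited rate at which a bounded field can change the magnetic flux stored in the target.

**Theorem 2.** Let $\rho=0$, $y(0)=0$ and $R(0)=I$, and let the target be a known homogeneous ball. For each $\bar\omega>0$ there are $c,\delta_0>0$ with the following property. Take any $\delta\le\delta_0$, any $t_1\ge1$, any causal rule that chooses $|u|\le1$ from the measurements, and any estimator, causal or not. Then some motion satisfying Assumption 2 and some noise bounded by $\delta$ give
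$$|\hat\Omega(t_1)-\Omega(t_1)|\ge c\,\delta^{2/5}.$$

*Proof.* In the first scenario, $R\equiv I$ and there is no noise. The rule produces an input $u$. Put $B=\Gamma u$ and $\mu=-\dot g*B$. By (8), $\|\dot g(s)\|\le Cs^{-1/2}$ and $\|\ddot g(s)\|\le Cs^{-3/2}$. Therefore
$$|\mu(t)-\mu(t_1)|\le C|t-t_1|^{1/2}.$$

Choose a unit vector $e$ with $e\times\mu(t_1)=0$. Fix $\vartheta\in C_c^\infty(-1,1)$ with $\vartheta'(0)>0$ and $|\vartheta'|,|\vartheta''|\le\bar\omega$. For $0<\eta\le1$, the second scenario has the same input and the attitude
$$\tilde R(t)=\exp\big(\eta^2\vartheta((t-t_1)/\eta)\,e^\times\big).$$
Both motions satisfy Assumption 2 and are produced by bounded disturbances in (3). Their angular velocities at $t_1$ differ by $\eta\vartheta'(0)$.

The matrix $\tilde R-I$ is $O(\eta^2)$ and is supported in $|t-t_1|\le\eta$. Hence $\tilde\mu=-\dot g*(\tilde R^\top B)$ satisfies $|\tilde\mu-\mu|\le C\eta^{5/2}$ at all times. By the choice of $e$,
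$$|(\tilde R-I)\mu(t)|=|(\tilde R-I)(\mu(t)-\mu(t_1))|\le C\eta^{5/2}.$$

For a ball, $g(0)$ is a multiple of the identity. By (5), the induced moments in inertial axes thus differ by $\tilde R\tilde\mu-\mu=O(\eta^{5/2})$, and the torques also differ by $O(\eta^{5/2})$.

Take $\eta=c\delta^{2/5}$ with $c$ small. Admissible noise then makes the second record identical to the first. The rule indeed produces the same input, and the estimator returns the same value. In one of the two scenarios its error is at least $\eta\vartheta'(0)/2$. $\square$

## IV. Closed-Loop De-tumbling

### A. De-tumbling algorithm

In this section $d=0$, $y(0)=0$, $|u|\le\bar u$ and $\rho\le\rho_0$. Constants $c,C$ depend only on $K$. We choose the body frame so that $R(0)=I$.

The controller turns the field with the target, so that the field penetrates the conductor at any speed. It builds up the field along a principal axis of $M$, which produces almost no torque. It then deflects the field slightly in order to brake. The first idea is that of field-oriented motor control [19]. The use of a torque-free reference motion is in the spirit of Coron's return method [20].

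The parameters are $\kappa\in(0,1/(4K)]$, $T\ge2$, $\theta\in(0,1]$, the slot length $h$ and the tolerance $\varepsilon$.

**Algorithm 2 (de-tumbling).**

1. *Tracking.* Run Algorithm 1 with amplitude $\bar u$ on windows starting at $0,\sqrt\Delta,2\sqrt\Delta,\dots$. Let $\hat\Omega$ be the latest estimate, initially zero. Put $\dot{\hat R}=\hat\Omega^\times\hat R$, $\hat R(0)=I$ and $\hat\omega=\hat R^\top\hat\Omega$. Outside the windows apply $u=\Gamma^{-1}\hat Rb$, where $b$ is the command defined below.
2. *Rounds.* Put $b=0$ before time $\Delta$, and divide the remaining time into rounds of length $9T$. At the start of a round, put $W=|\hat\omega|$. If $W\le\varepsilon/(2K)$, switch the coil off permanently. Otherwise put $\beta^2=\min(\bar u^2/16,\theta W)$. A round consists of three strokes. Each has a unit direction $v$ and a local time $s\in[0,3T)$, with $b=0$ for $s<T$.
3. *Calibration round.* In the first round, use $v=e_1,\ e_2,\ (e_1+e_2+e_3)/\sqrt3$, and put $b=\beta v$ for $s\ge T$. Integrate the measured $\hat R^\top\tau_t$ over each stroke. Fit these three vectors by $-\beta^2(\hat Mv)\times v$ in least squares, with $\hat M$ symmetric and traceless. Let $v_1,v_2,v_3$ be orthonormal eigenvectors of $\hat M$.
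4. *Braking rounds.* In every later round, use $v=v_1,v_2,v_3$. On $[2T,3T)$, let $a(s)$ be $\hat\omega\times v/W$, clipped to norm at most $2K$. Put $a=0$ elsewhere. Command
$$b=\beta(\chi v+\tilde b),\qquad \tilde b(s)=-\frac\kappa T\Big(a(s)+\int_0^sa\Big), \tag{20}$$
where $\chi$ is $0$ on $[0,T]$, rises linearly to $1$ on $[T,2T]$, and then stays at $1$.

These choices give $|\tilde b|\le4K\kappa\le1$ and $|b|\le2\beta$. Since $\|\Gamma^{-1}\|=2$, the input satisfies $|u|\le\bar u$.

### B. Stopping time

The first lemma shows that tracking reduces the problem to the time-invariant system (5).

**Lemma 3.** Fix $\bar u$, a bound on $|\Omega(0)|$, a horizon $T_{\max}$ and $\eta>0$. Choose $\bar\omega$ in (13) large enough, then $h$ small enough, and then $\delta$ small enough, in terms of these numbers and $K$. For every command with $|b|\le\bar u/2$, the following statements hold up to time $T_{\max}$, as long as tracking runs.

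For $t\ge\Delta$, we have $|\hat\omega-\omega|\le\eta$. Both the true $R^\top\tau_t$ and the measured $\hat R^\top\tau_t$ have the form $m\times b+\xi_1+\xi_2$, where $m=-\frac d{dt}(g*b)$ and
$$\|\xi_1\|_{L^1}\le\eta,\qquad |\xi_2(t)|\le C\rho|b(t)|\Big(|b(t)|+\int_0^ts^{-1/2}e^{-\gamma s}|b(t-s)|\,ds\Big). \tag{21}$$

*Proof.* By (4), (8) and (11), every admissible input gives
$$\|y\|_\circ\le C\bar u,\qquad |\tau_t|\le C\bar u^2. \tag{22}$$
Assumption 2 therefore holds on $[0,T_{\max}]$, with a value of $\bar\omega$ that is known in advance.

By (18), $\hat\Omega-\Omega$ is uniformly as small as desired on $[\Delta,T_{\max}]$ when $h$, and then $\delta$, are small. The same follows for $\hat R-R$ and $\hat\omega-\omega$. The windows have total length at most $T_{\max}\sqrt\Delta+\Delta$. Hence $u-\Gamma^{-1}Rb$ is as small as desired in $L^1$.

Fix the actual attitude history $R(\cdot)$. By (8), the map from inputs to torques defined by (4) and (11) is Lipschitz from $L^1$ to $L^1$ on bounded inputs. We may thus replace $u$ by $\Gamma^{-1}Rb$, and include the difference in $\xi_1$. The noise and the effect of $\hat R-R$ are also included in $\xi_1$. For the new input, (10) gives the torque in (5), with a remainder $\xi_2$ that satisfies (21) by (8). $\square$

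A stroke cannot brake a rotation about its own direction $v$. The next lemma shows that a weakly forced rigid body cannot evade all three strokes, whatever its speed.

**Lemma 4.** There is $c_0=c_0(K)>0$ with the following property. Let $K^{-1}I\preceq J\preceq KI$, let $T>0$, and let $v_1,v_2,v_3$ be orthonormal. If $J\dot\omega+\omega\times J\omega=\tau$ on $[0,9T]$ and $\int_0^{9T}|\tau|\le c_0|\omega(0)|$, then
$$\sum_{i=1}^3\frac1T\int_{(3i-1)T}^{3iT}|\omega\times v_i|^2\,dt\ge c_0|\omega(0)|^2. \tag{23}$$

*Proof.* Suppose there is a sequence of counterexamples with $c_0\to0$. Put $\pi(s)=J\omega(Ts)/|J\omega(0)|$ for $s\in[0,9]$. Write the traceless part of $T|J\omega(0)|J^{-1}$ as $\nu Z$, with $\nu\ge0$ and $Z$ symmetric, traceless and of norm one. Then
$$\pi'=\nu\,\pi\times Z\pi+\xi,\qquad \|\xi\|_{L^1}\to0. \tag{24}$$
The first term is orthogonal to both $\pi$ and $Z\pi$. So $|\pi|\to1$ uniformly, and the oscillation of $\pi\cdot Z\pi$ tends to zero.

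Pass to a subsequence along which $J$, $Z$, $v_i$ and $\pi(0)$ converge and $\nu$ has a limit in $[0,\infty]$. The vectors $\pi_i=\lim Jv_i/|Jv_i|$ are linearly independent. Since (23) fails, the distance from $\pi$ to $\{\pm\pi_i\}$ tends to zero in measure on $I_i=[3i-1,3i]$.

If $\nu$ has a finite limit, Gronwall's inequality shows that $\pi$ converges uniformly to a solution of the unforced equation. This solution is constant on $I_1$, with value $\pm\pi_1$. It is therefore an equilibrium and cannot equal $\pm\pi_2$ on $I_2$, a contradiction.

If $\nu\to\infty$, integrating (24) gives $\int_{I_i}\pi\times Z\pi\to0$. The integrand is even in $\pi$, so $\pi_i\times Z\pi_i=0$ in the limit. Thus the $\pi_i$ are independent eigenvectors of $Z$. Their eigenvalues $\pi_i\cdot Z\pi_i$ coincide, so $Z$ is scalar. This is impossible for a traceless matrix of norm one. $\square$

**Theorem 3 (de-tumbling in linear time).** For each $K$ there are $\rho_1,C>0$ and parameters $\kappa,T,\theta$ with the following property. Given $\bar u,\omega_{\max},\varepsilon>0$, one can choose $\bar\omega$, $h$ and a noise level $\delta>0$ that work for every target in $\mathcal C_K$ with
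$$\rho\le\rho_1,\qquad d=0,\qquad y(0)=0,\qquad |\Omega(0)|\le\omega_{\max}.$$
Namely, Algorithm 2 switches the coil off at a time
$$T_f\le C\Big(1+\frac{|\Omega(0)|}{\bar u^2}+\log_+\frac{\bar u^2}{\varepsilon}\Big), \tag{25}$$
and $|\Omega(t)|\le\varepsilon$ for all $t\ge T_f$.

Conversely, every input with $|u|\le\bar u$ needs time at least $(|\Omega(0)|-K^2\varepsilon)/(C\bar u^2)$ to reach $|\Omega|\le\varepsilon$, even if it is designed with full knowledge of the target.

*Proof.* The lower bound follows from (22), because $|J\omega|$ changes at a rate at most $|\tau_t|$.

For the upper bound, put $\rho_1=\min(\rho_0,T^{-2})$ and apply Lemma 3 with
$$\eta=T^{-2}\min\big(\bar u^2/16,\ \theta\varepsilon/(2K)\big).$$
The horizon $T_{\max}$ is fixed in Part IV. In every executed round, $\eta\le\beta^2/T^2\le W/T^2$. Let $V=\frac12\omega\cdot J\omega$. In Parts I–III, the constants do not depend on $\kappa$, $T$ or $\theta$.

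**Part I: size of the signals.** We show by induction that $\beta^2$ falls by at most a factor $2K$ from one round to the next. Assume this up to the current round, and let $T$ be so large that $\sqrt{2K}e^{-9\gamma T}\le\frac12$.

Summing a geometric series in (8) gives three bounds. We have $|m|\le C\beta$. The integral in (21) is at most $C\beta$. Commands issued before the current stroke contribute at most $C\beta e^{-\gamma s}$ to $m$ at local time $s\ge T$.

Consequently the terms $\xi_1$ and $\xi_2$, and the torque due to earlier strokes, all have $L^1$ norm $O(\beta^2/T)$ over a stroke. Moreover,
$$\int_{\rm round}|\tau_t|\le CT\beta^2\le CT\theta W.$$

Take $\theta$ so that $T\theta$ is small in terms of $K$. Then Lemma 4 applies to the round. Since $|\frac d{dt}\sqrt V|\le C|\tau_t|$, the quantity $\sqrt V$ stays within a factor $3/2$ of its initial value. For large $T$ this gives $W/(2K)\le|\hat\omega|\le2KW$ throughout the round. The clipping is therefore inactive, and the induction continues.

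**Part II: calibration.** In a calibration stroke, the current command contributes $-\beta g(s-T)v$ to $m$. Since $\|g(s)\|\le Ce^{-\gamma s}$, the measured integral is
$$-\beta^2\big((Mv)\times v+O(1/T)\big).$$
A symmetric matrix with eigenvectors $e_1$, $e_2$ and $e_1+e_2+e_3$ is scalar. The fitting map is thus injective on symmetric traceless matrices. It follows that $\hat M=M-\frac13(\operatorname{tr}M)I+O(1/T)$, and hence
$$(Mv_i)\times v_i=O(1/T),\qquad i=1,2,3. \tag{26}$$
No gap between the eigenvalues is needed.

**Part III: braking.** The command (20) contributes $\beta(m_1+m_2)$ to $m$, where
$$m_1=-(g*\dot\chi)v,\qquad m_2=\frac\kappa T\Big(\frac d{ds}+1\Big)(g*a).$$
Because $\dot\chi=T^{-1}\mathbf 1_{[T,2T]}$,
$$\|m_1+\dot\chi Mv\|_{L^1}\le\frac2T\int_0^\infty s\|g(s)\|\,ds\le\frac CT.$$
On the support of $\dot\chi$, the command is parallel to $v$. By (26), the torque $\beta m_1\times b$ therefore has $L^1$ norm $O(\beta^2/T)$.

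Next, $|m_2|\le C\kappa/T$ and $|\tilde b|\le C\kappa$. On $[2T,3T)$ we obtain
$$\frac{\hat\omega}{W}\cdot\big(m_2\times(v+\tilde b)\big)=-a\cdot m_2+O(\kappa^2/T).$$
At frequency $\nu$, the map $a\mapsto(T/\kappa)m_2$ has the transfer matrix $E^*(\mathrm i\nu+1)(\mathrm i\nu+\Lambda)^{-1}E$. By (9) with $s=1$, its Hermitian part satisfies
$$E^*\frac{\nu^2+\Lambda}{\nu^2+\Lambda^2}E\ \succeq\ E^*\min(1,\Lambda^{-1})E\ \succeq\ cI.$$
Parseval's identity gives $\int a\cdot m_2\ge(c\kappa/T)\int|a|^2$. This holds however fast $a$ varies.

Now integrate $\dot V=\omega\cdot R^\top\tau_t$ over the round. Replacing $\omega$ by $\hat\omega$ costs $O(\eta T\beta^2)=O(W\beta^2/T)$. By Lemma 4, the sum of $T^{-1}\int|a|^2$ over the three strokes is at least $c_0-O(T^{-2})$. Therefore
$$V_{\rm end}-V_{\rm start}\le W\beta^2\big(-c\kappa+C\kappa^2+C/T\big). \tag{27}$$

**Part IV: counting rounds.** Choose $\kappa$ small, then $T$ large, and then $\theta$ as in Part I. All three depend only on $K$. Since $W$ is comparable with $\sqrt V$, (27) shows that each braking round lowers $\sqrt V$ by at least $c\min(\bar u^2,\sqrt V)$.

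The first window raises $\sqrt V$ by at most $C\bar u^2$, and calibration multiplies it by at most $3/2$. Since $\eta\le\varepsilon/(4K)$, the stopping test succeeds once $|\omega|\le\varepsilon/(4K)$ at the start of a round. Counting the rounds of linear decrease and then those of geometric decrease gives (25).

The constant in (25) does not depend on $T_{\max}$. We may thus take $T_{\max}$ larger than the right side of (25) evaluated at $\omega_{\max}$, so that Lemma 3 covers the entire run.

At the stopping time, $|\omega|\le\varepsilon/K$. Afterwards $u=0$, so $\tau_t=0$ and $V$ is constant. Hence $|\Omega(t)|\le K|\omega(T_f)|\le\varepsilon$. $\square$

## V. Conclusion

With active probing and sufficient standoff, the reaction on the chaser determines the angular velocity of any nonmagnetic Lipschitz conductor. No ground-truth history, target model or operating point is needed. The worst-case noise exponent in the uniform-field model is $2/5$. Under the conditions of Theorem 3, the same measurements de-tumble the target in a time that grows linearly with its initial speed, which is the best possible order.

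Three limitations remain. At close range the rank condition is checked rather than guaranteed, and de-tumbling is not covered. A logarithmic factor separates Theorems 1 and 2. Finally, the switching rate and sensor accuracy required by Theorem 3 depend on the speed bound and the tolerance, and they have not been optimized.

## Appendix A. Proof of Lemma 1

Constants in this appendix depend on $D$ and $\sigma$. Norms of fields are those of $L^2(\mathbb R^3)$.

### A. Variational formula

Let $\mathcal H$ be the space of fields $H\in L^2(\mathbb R^3)^3$ with $\operatorname{curl}H\in\mathbb V$. For $j\in\mathbb V$, the Biot–Savart field shows that
$$\mathcal L(j,j)=\min\{\|H\|^2:\operatorname{curl}H=j\}.$$

Put $U=\operatorname{curl}A$, so that $\int U\cdot H=\int A\cdot\operatorname{curl}H$. Let $H_\infty$ be the orthogonal projection of $-U$ onto the closure of $\mathcal H$. For $H\in\mathcal H$,
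$$\mathcal I(H):=\|H\|^2+2\int U\cdot H=\|H-H_\infty\|^2-\|H_\infty\|^2.$$

Write $f=f(A)$. Minimizing in modal coordinates gives $\inf\mathcal I=-\sum f_k^2$. Hence $\|f\|_{\ell^2}=\|H_\infty\|\le\|U\|$. Also,
$$\min_z\{(z+f_k)^2+\lambda_kz^2/s\}=\frac{\lambda_kf_k^2}{s+\lambda_k}.$$
With $\epsilon=s^{-1/2}$, this gives
$$[f]_s^2=\inf_{H\in\mathcal H}\Big\{\|H-H_\infty\|^2+\epsilon^2\int_D\frac{|\operatorname{curl}H|^2}{\sigma}\Big\}. \tag{28}$$
Since $[f]_s$ decreases in $s$ and $[f]_0\le\|U\|$, it suffices to prove both bounds for small $\epsilon$.

### B. Upper bound

We compare a near-minimizer with a displaced copy of itself, following the idea of Savaré [21]. We use the following geometric fact [22, Section 2]. For a bounded Lipschitz set $D$, there are a smooth vector field $X$, which may be taken compactly supported, and $c_1>0$ such that, for all small $\epsilon$, the diffeomorphism $\Phi=\mathrm{id}+\epsilon X$ satisfies
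$$\operatorname{dist}\big(\Phi(\overline D),\mathbb R^3\setminus D\big)\ge c_1\epsilon.$$

Normalize $\|U\|_{H^1}\le1$, and choose $H\in\mathcal H$ with $\|H-H_\infty\|^2\le\epsilon$. Define $H_1$ by $H_1\circ\Phi=(\nabla\Phi)^{-\top}H$, where $\nabla\Phi$ is the Jacobian matrix. This is the transformation law of a one-form. Hence $\operatorname{curl}H_1$ is square integrable and supported in $\Phi(\overline D)$. A change of variables, together with $\|U\circ\Phi-U\|\le C\epsilon$, gives
$$\mathcal I(H_1)\le\mathcal I(H)+C\epsilon\le-\|H_\infty\|^2+C\epsilon.$$

Let $\varrho$ be a smooth probability density supported in the ball of radius $c_1/2$. Let $H_2$ be the spatial convolution of $H_1$ with $\epsilon^{-3}\varrho(\cdot/\epsilon)$. Then $H_2\in\mathcal H$, $\|H_2\|\le\|H_1\|$ and $\int U\cdot(H_2-H_1)=O(\epsilon)$. Consequently
$$\|H_2-H_\infty\|^2+\big(\|H_1\|^2-\|H_2\|^2\big)=\mathcal I(H_1)+\|H_\infty\|^2+O(\epsilon)\le C\epsilon.$$

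The Fourier transform of $\varrho$ satisfies
$$|\xi|^2|\hat\varrho(\xi)|^2\le C\min(1,|\xi|^2)\le C'\big(1-|\hat\varrho(\xi)|^2\big).$$
Plancherel's theorem therefore gives
$$\epsilon^2\|\operatorname{curl}H_2\|^2\le C\big(\|H_1\|^2-\|H_2\|^2\big)\le C\epsilon.$$
Using $H_2$ in (28) yields $[f]_s^2\le Cs^{-1/2}$. This proves the first inequality in (6).

### C. Lower bound

Let $|b|=1$. Take $A$ to be $\frac12b\times x$ times a fixed cutoff equal to one near $\overline D$. Then $f(A)=Eb$, and $U=b$ near $\overline D$.

The space $\mathcal H$ contains $C_c^\infty(D)^3$, so $H_\infty=-b$ in $D$. In particular $\|H_\infty\|^2\ge|D|$. The distribution $\operatorname{curl}H_\infty$ vanishes both in $D$ and outside $\overline D$.

Let $\varphi$ be a smooth cutoff equal to one near $\partial D$ and supported within distance $\epsilon$ of it, with $|\nabla\varphi|\le C/\epsilon$. Since the boundary is Lipschitz, its support has volume $O(\epsilon)$. The field $(1-\varphi)A$ is supported away from $\partial D$. Hence, for every $H\in\mathcal H$,
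$$\begin{aligned}|D|&\le-\int H_\infty\cdot U=-\int H_\infty\cdot\operatorname{curl}(\varphi A)\\&=\int(H-H_\infty)\cdot\operatorname{curl}(\varphi A)-\int\varphi A\cdot\operatorname{curl}H\\&\le C\epsilon^{-1/2}\big(\|H-H_\infty\|+\epsilon\|\operatorname{curl}H\|\big).\end{aligned}$$
By (28), $[Eb]_s^2\ge c\epsilon=cs^{-1/2}$. This proves the second inequality in (6). $\square$
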